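# Nearly Quadratic Block Length for Zero-Error Coding under Link Failures in Binary Deterministic Relay Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Médard showed that one linear code for a deterministic (ADT) relay network can survive every link failure pattern that preserves the min-cut. On a binary network with $O(n)$ ports, their code uses blocks of $O(n^2)$ bits. We ask how much can be saved by headers, nonlinear relays, knowledge of local link states, and a lower rate, when decoding must still be free of error.

We exhibit a two-hop network of min-cut two on which the saving is exactly a logarithmic factor. Suppose that each node, including the destination, knows at most the state of its own incoming links. Then, for every fixed rate strictly between one and two, the least block length over all codes is $\Theta(n^2/\log n)$. For fixed positive rates below one it is $\Theta(n)$.

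Under the same assumption, we determine the worst-case redundancy at every block length $\ell$ for min-cuts $\sqrt n\le h\le n$. It is $\Theta(\min\{h\ell,n^2\})$ bits.

Finally, we reveal the failure pattern to the destination. The $\Theta(n^2/\log n)$ law persists for linear codes that adapt to local link states, and static linear codes need $(1+o(1))n^2$ bits. On a second network, of min-cut $n+1$, arbitrary codes need $\Omega(n^2)$ bits to attain the min-cut.

## I. Introduction

The ADT model [2] represents broadcast and interference by linear operations on bits. Kim and Médard [1] placed it in the algebraic framework of Koetter and Médard [3]; see also [4]. Their Theorem 11 concerns $N$ destinations and a family $\mathcal F$ of failure patterns, each leaving min-cut at least $h$. It states that over a field of size $q>N|\mathcal F|$, a single *static* linear code of rate $h$ is decodable under all of these patterns. A wireless network with $n$ ports can have order $n^2$ links, so a field element can occupy order $n^2$ bits.

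There are reasons to hope for much less. If the pattern is known to everyone, a logarithmic number of channel uses in $N$ suffices on layered networks [6]. If a small probability of error is allowed, random coding [5] needs only $O(\log n)$ bits per coefficient. In wireline networks of min-cut two, relays that inspect their packets avoid error without any global knowledge [7], [8].

We show that with interference, almost none of this saving is available at zero error. Our example $G_n$ has one destination, $3n+4$ ports, and min-cut two. For a fixed rate $R$, its least block length is as follows.

| Codes | Destination knows | Rate | Block length |
|---|---|---|---|
| Arbitrary | at most its own links | $0<R<1$ | $\Theta(n)$ |
| Arbitrary | at most its own links | $1<R<2$ | $\Theta(n^2/\log n)$ |
| Linear, adapting to local link states | the whole pattern | $1<R<2$ | $\Theta(n^2/\log n)$ |
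| Static linear | the whole pattern | $1<R\le2$ | $(1+o(1))n^2$ |

The second row is the main result. Its lower bound shows that, when blocks are short, a pattern of min-cut two can imitate a pattern of min-cut one, message by message. Its upper bound is a code in which no node is given any link state.

Classical alphabet lower bounds in network coding, such as $q=\Omega(\sqrt N)$ [9], come from having many destinations. The closest work on erasure patterns concerns maximally recoverable codes. Kane, Lovett, and Rao [10] proved $\log q=\Omega(n)$ for an $n\times n$ grid. For $m\times n$ grids with $m$ and the characteristic fixed, Kurz [11] proved $q\ge n^{\Omega(m/\log m)}$, with the same sum-free constants that appear below. Both results concern fixed linear codes. We know of no earlier superlinear block length bound for arbitrary codes in the present problem. Our converse uses the polynomial method of [12]–[16]. Our construction borrows the use of strict convexity from Behrend [17] and the pairs $(p,p^2)$ from Gabidulin [18].

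Section II defines the networks and codes, and Section III supplies a sumset inequality. Sections IV and V prove the lower bound and the matching construction. Section VI treats larger min-cuts, and Section VII treats a destination that knows the pattern.

## II. Network Model

Logarithms are binary, and $H$ denotes binary entropy. A network is an acyclic directed graph with node set $\mathcal V$, source $S$, and destination $T$. Nodes have input and output ports. A link joins an output port to an input port, with at most one link per pair. At *block length* $\ell$, each port carries a packet in $A=\mathbb F_2^\ell$, and we put $q=2^\ell$. An output port sends the same packet on all its links. An input port receives the sum of the packets on its live links.

A *failure pattern* is a set of dead links, constant during the block. The value of a cut is the binary rank of the incidence matrix of the live links leaving the source side. The min-cut bounds the rate of any code [2]. Given a target $h$, a pattern is *feasible* if it leaves min-cut at least $h$, and $\mathcal F$ is the set of feasible patterns.

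**Definition 1.** A *code* consists of a message set $\mathcal M$, a source map, a map from input packets to output packets at every relay, and a decoder. The source map does not depend on the pattern. Decoding must be correct for every message and every feasible pattern. The *rate* is $\ell^{-1}\log|\mathcal M|$, and the *redundancy* is $h\ell-\log|\mathcal M|$. A code is

1. *blind* if none of its maps depends on the pattern;
2. *local* if each relay and the decoder may know which of their own incoming links are dead;
3. *informed* if its relays are as in 2) and its decoder knows the whole pattern.

Each class contains the previous one. Headers count toward $\ell$. A code is *locally linear* if the source map is $\mathbb F_2$-linear and each relay map is $\mathbb F_2$-linear for every state of its incoming links. It is *static linear* if, in addition, the relay maps ignore these states. The static solutions of [1] over $\mathbb F_{2^\ell}$ are informed static linear codes.

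**Definition 2.** Let $g,r,k\ge1$ and $g+r\le h<w$. In the network $G(w,h,g,r,k)$, the source has $w$ output ports and the destination has $h$ input ports. Every relay has one input port, linked to all source ports, and one output port, linked to one port of $T$.

- Each of $h-g$ ports of $T$ hears a single *reference relay*.
- Each of the other $g$ ports hears a *group*, made of $k$ *teams* of $r$ relays and one *spare* relay.

For $n\ge5$, put $G_n=G(n,2,1,1,n-1)$. It has one reference relay, one group of $n$ relays, and $(n+1)^2$ links.

The *row* $u\in\mathbb F_2^w$ of a relay indicates its live incoming links. If the source sends $x(m)\in A^w$, this relay hears $u\cdot x(m)$. A relay is *connected* if its link to $T$ is live.

**Lemma 1.** *The following hold in $G(w,h,g,r,k)$.*

1. *A pattern is feasible if one can choose a connected relay for each port of $T$ so that the $h$ chosen rows are independent.*
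2. *In $G_n$, a pattern is feasible exactly when the reference relay is connected, its row $v$ is nonzero, and some connected group relay has a row outside $\{0,v\}$.*
3. *An informed code with at least two messages has $\ell\ge w-h+1$.*

*Proof.* For 1), the chosen relays forward and the others send zero. This achieves rate $h$.

Sufficiency in 2) follows from 1). If the first, second, or third condition fails, we obtain a cut of rank at most one by taking as the destination side, respectively, $T$ alone, $T$ with the reference relay, or $T$ with all connected relays.

For 3), let $m\ne m'$ and suppose $\ell\le w-h$. The map $u\mapsto u\cdot(x(m)+x(m'))$ has $h$ independent kernel vectors. Give them as rows to one relay per port of $T$, give the other relays zero rows, and keep all relays connected. This pattern is feasible, yet no relay can distinguish $m$ from $m'$. ∎

### A. Two Cases with Short Blocks

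The following examples show that our lower bound needs both a rate of at least one and interference. Let $P$ be the number of output ports in a network.

**Example 1 (Rates below one).** Take $m\in\mathbb F_{2^s}$ with $s\ge P$. Give the output ports $\mathbb F_2$-independent elements $\beta_e\in\mathbb F_{2^s}$. A node that knows $m$ sends on port $e$ the $e$th unit vector of $\mathbb F_2^P$, followed by $\beta_em$. Other nodes send zero. A port hearing any such node reads off a nonzero coefficient and recovers $m$. This blind code has rate $s/(s+P)$. Together with Lemma 1, it gives the first row of the table.

**Example 2 (No interference).** Suppose that $h=2$ and each input port has at most one link. Following the idea of [7], give the output ports distinct elements $c_e\in\mathbb F_{2^s}$. A node that knows $(m_1,m_2)$ sends the label $e$ and $m_1+c_em_2$ on port $e$. A node that sees two labels decodes, one that sees a single label repeats that packet, and one that sees none is silent.

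Suppose $T$ sees no label other than $e$. Put on its side all nodes except $S$ with this property. Only port $e$ can cross the resulting cut, so the pattern is infeasible. Labels of $O(\log P)$ bits therefore suffice.

## III. Additive Formulation

For $K\ge3$, a *$K$-colored sum-free set* is a family of tuples $(y_{1,i},\dots,y_{K,i})$ such that $y_{1,i_1}+\dots+y_{K,i_K}=0$ exactly when $i_1=\dots=i_K$. In $\mathbb F_2^s$, such a family has at most $2^{sH(1/K)}$ members. This is the binary case of [16, Theorem 1.2], which derives from [12]–[15].

We need a version in which the size of a sumset replaces the size of the ambient space. Put

$$\eta_k=H\!\left(\frac1{k+1}\right)\le\frac{\log(e(k+1))}{k+1}.$$

**Lemma 2 (Sumset Bound).** *Let $B$ be a finite nonempty set, and let $a_1,\dots,a_k:B\to A$. Suppose that*

$$\sum_j a_j(u_j)=\sum_j a_j(v)\quad\Longrightarrow\quad u_1=\dots=u_k=v. \tag{1}$$

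*Then $\Sigma=a_1(B)+\dots+a_k(B)$ satisfies $|B|\le|\Sigma|^{\eta_k}$.*

*Proof.* If $k=1$, then $a_1$ is injective and $\eta_1=1$. Let $k\ge2$. For a positive integer $p$, extend the maps coordinatewise to $B^p$. Property (1) persists, and the sumset becomes $\Sigma^p$. Write $\sigma(v)=\sum_j a_j(v)$.

Choose a uniformly random linear map $\phi:A^p\to\mathbb F_2^s$, where $s=\lceil p\log|\Sigma|\rceil+1$. Discard $v\in B^p$ if an element of $\Sigma^p$ other than $\sigma(v)$ has the same image as $\sigma(v)$. This happens with probability at most $1/2$, so some $\phi$ retains at least half of $B^p$.

By (1), the retained tuples $(\phi a_1(v),\dots,\phi a_k(v),\phi\sigma(v))$ form a $(k+1)$-colored sum-free set. Hence $|B|^p/2\le(4|\Sigma|^p)^{\eta_k}$. Take $p$th roots and let $p\to\infty$. ∎

## IV. Lower Bound Theorem

Consider the infeasible pattern of $G_n$ in which every relay has the same row $v$. What $T$ receives is a function of $v\cdot x(m)$, so it takes at most $q$ values. If the group can produce few sums for the message $m$, Lemma 2 gives, for most $v$, a *feasible* pattern with the same output. If the group can produce many sums, then $m$ occupies many received words. Both cases limit the number of messages.

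**Theorem 3 (Bound for Arbitrary Local Codes).** *Every local code on $G(w,h,g,r,k)$ satisfies*

$$|\mathcal M|\le 2q^{h-g}\left(1+q2^{-D}\right)^g,\qquad D=\frac{r(w-h+1)-\log(8g)}{\eta_k}.$$

*Proof.* We use only patterns in which all relays are connected. The decoder is therefore one fixed function.

Let $\mathcal U=(\mathbb F_2^w)^r$ be the set of row assignments to a team. For $\mathbf u\in\mathcal U$, let $a_{ij}^m(\mathbf u)$ be the sum of the outputs of team $j$ in group $i$, when its rows are $\mathbf u$ and the message is $m$. This is well defined because the code is local. It depends on $m$ only through the $r$ packets heard by the team. Put

$$\Sigma_i(m)=a_{i1}^m(\mathcal U)+\dots+a_{ik}^m(\mathcal U).$$

Call group $i$ *small for $m$* if $|\Sigma_i(m)|\le2^D$, and *large for $m$* otherwise.

*Step 1: imitation.* An *imitation* of $\mathbf v\in\mathcal U$ in group $i$ is a tuple $(\mathbf u_1,\dots,\mathbf u_k)\in\mathcal U^k$ with

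$$\sum_j a_{ij}^m(\mathbf u_j)=\sum_j a_{ij}^m(\mathbf v).$$

Fix $m$ and a small group $i$. Let $B_i$ be the set of $\mathbf v$ for which the rows of all imitations together span a space of dimension at most $h-1$. For $\mathbf v\in B_i$, at most $\Lambda=2^{r(h-1)}$ elements of $\mathcal U$ occur in its imitations, and $\mathbf v$ is one of them.

Join two distinct elements of $B_i$ if either occurs in an imitation of the other. This graph has at most $(\Lambda-1)|B_i|$ edges. By Turán's theorem, it has an independent set of size at least $|B_i|/(2\Lambda)$. Property (1) holds on that set, and its sumset lies in $\Sigma_i(m)$. Lemma 2 gives

$$|B_i|\le2\Lambda\,2^{D\eta_k}=\frac{|\mathcal U|}{4g}.$$

Call $\mathbf v$ *good for $m$* if its rows are independent and it lies in no $B_i$ with $i$ small. The fraction of $\mathcal U$ with dependent rows is at most $2^{r-w}\le1/4$. Thus at least half of $\mathcal U$ is good for each message. By averaging, we can fix one $\mathbf v$ that is good for every message in a set $\mathcal M'$ with $|\mathcal M'|\ge|\mathcal M|/2$. Extend its rows to $h-g$ independent rows, and assign these to the reference relays.

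*Step 2: feasible patterns.* Fix $m\in\mathcal M'$. Select the reference relays, and then select one relay from each group in turn. When group $i$ is reached, the rows already selected span a space $W$ of dimension at most $h-1$.

- If the group is small, some imitation of $\mathbf v$ has a row outside $W$. Assign that imitation to the teams, and select a relay with such a row. Give the spare the zero row.
- If the group is large, give the spare a row outside $W$ and select it. Leave the rows of the teams free.

By Lemma 1, every choice of the free rows gives a feasible pattern.

*Step 3: counting.* Partition $\mathcal M'$ according to the $h-g$ packets heard by the reference relays and the set $J$ of large groups. Consider one class, under the patterns of Step 2.

The packets arriving at the reference ports of $T$ are the same throughout the class. A small group $i$ delivers $\sum_j a_{ij}^m(\mathbf v)$ plus the constant output of its spare. This is also the same throughout the class, because the rows of $\mathbf v$ are reference rows.

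A large group $i$ can deliver any element of a translate of $\Sigma_i(m)$, independently of the other groups. Hence each message in the class produces at least $2^{D|J|}$ of the $q^{|J|}$ possible words on the remaining ports. Distinct messages must produce disjoint sets of words. The class therefore has at most $(q2^{-D})^{|J|}$ members. Summing over all classes gives $|\mathcal M'|\le q^{h-g}(1+q2^{-D})^g$. ∎

**Corollary 4 (Min-cut Two).** *Put $D_n=n(n-4)/\log(en)$. Every local code on $G_n$ satisfies*

$$\log|\mathcal M|\le\max\{\ell,\,2\ell-D_n\}+2.$$

*For fixed $1<R<2$ and all sufficiently large $n$, rate $R$ requires $\ell\ge(D_n-2)/(2-R)$.*

*Proof.* Theorem 3 applies with $D=(n-4)/H(1/n)\ge D_n$, which gives the first inequality. By Lemma 1, $\ell\ge n-1$. For large $n$ we thus have $R\ell>\ell+2$, and so $R\ell\le2\ell-D_n+2$. ∎

## V. A Matching Code

We now show that the logarithm in Corollary 4 cannot be removed. The source hashes every row down to $b$ bits, where $b$ is of order $\log n$. Each relay multiplies its packet by a polynomial that depends on the hash. The multipliers are chosen so that interference cannot cancel the determinant at $T$.

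Associate with $u\in\mathbb F_2^b$ the polynomial $p_u\in\mathbb F_2[Y]$ of degree below $b$ with coefficient vector $u$, and the integer $\bar u\in[0,2^b)$ with binary digits $u$. Put $K=3b$ and

$$\Delta(u,v)=p_up_v^2+p_u^2p_v=p_up_vp_{u+v}.$$

For distinct nonzero $u,v$, this polynomial is nonzero and has degree below $K$. Let $o(u,v)$ be its least exponent of $Y$. Define $\mu_0=0$ and, for $u\ne0$,

$$\mu_u=\sum_{t\in\mathbb F_2^b\setminus\{0,u\}}X^{\bar t}\,Y^{K\bar t^{\,2}-o(u,t)}\in\mathbb F_2[X,Y].$$

**Lemma 5 (No Cancellation).** *Let $Z_1,\dots,Z_n$ be distinct monomials in $X,Y$. If $v\ne0$ and some $u_j$ lies outside $\{0,v\}$, then*

$$\sum_{j=1}^n Z_j\,\mu_{u_j}\,\Delta(u_j,v)\ne0. \tag{2}$$

*Proof.* Terms with $u_j\in\{0,v\}$ vanish. Give $X^\alpha Y^\beta$ the weight $\beta-2K\bar v\alpha$. Order monomials by weight, breaking ties by $\alpha$. This is a total order that respects multiplication.

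Let $u\notin\{0,v\}$. In $\mu_u\Delta(u,v)$, the summand indexed by $t$ has least weight

$$K(\bar t-\bar v)^2-K\bar v^2+o(u,v)-o(u,t).$$

This equals $-K\bar v^2$ when $t=v$. It is strictly larger otherwise, since $o(u,t)<K$. So the least monomial of $\mu_u\Delta(u,v)$ is $X^{\bar v}Y^{K\bar v^2}$, whatever $u$ is.

The nonzero terms of (2) therefore have distinct least monomials $Z_jX^{\bar v}Y^{K\bar v^2}$. The smallest of these does not cancel. ∎

The order in this proof depends on $v$, but the multipliers do not. This matters because the group relays never learn the reference row.

**Theorem 6 (Blind Code for Min-cut Two).** *Fix an integer $s\ge4$. For all sufficiently large $n$, the network $G_n$ has a blind code of rate $2(s-3)/(s+3)$ and block length $O(s^2n^2/\log n)$. It also has an informed locally linear code with no smaller rate and no greater block length.*

*Proof.* Put

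$$b=\lfloor(\log n)/5\rfloor,\quad \nu=\lceil\sqrt n\rceil,\quad d=4\nu^2,\quad \tau=\lceil2n/b\rceil,\quad L=s\tau.$$

For large $n$ we have $K4^b\le\nu$ and $es\le2^{b/2}$.

*Multipliers.* Choose distinct monomials $Z_1,\dots,Z_n$ with both exponents below $\nu$. The product of $Z_j\mu_u$ with a polynomial in $Y$ of degree below $K$ has degree below $2\nu$ in each variable. On polynomials with these degree bounds, the substitution $X=Y^{2\nu}$ is injective and gives degree below $d$. We make this substitution from now on. Then (2) remains true.

*Hashing.* There are linear maps $\psi_1,\dots,\psi_L:\mathbb F_2^n\to\mathbb F_2^b$ such that each nonzero vector lies in fewer than $\tau$ of their kernels. Indeed, for independent random maps, a fixed nonzero vector violates this with probability at most

$$\binom L\tau2^{-b\tau}\le(es2^{-b})^\tau\le2^{-n},$$

and there are only $2^n-1$ such vectors.

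*Source.* Encode the message by a Reed–Solomon code of length $L$ and dimension $L-3\tau$ over the field with $2^{2sd}\ge L$ elements. Identify its $i$th symbol, $\mathbb F_2$-linearly, with a pair $m_1,m_2\in\mathbb F_2[Y]$ of degrees below $sd$. The block consists of $L$ parts. In part $i$, each source port sends

$$(p,\ p^2,\ pm_1+p^2m_2), \tag{3}$$

where $p=p_{\psi_i(z)}$ and $z$ is the unit vector of that port. The three entries are allotted $d$, $d$, and $(s+1)d$ bits.

*Relays.* Squaring is additive, so a relay with row $u$ hears (3) with $p=p_{\psi_i(u)}$. It reads $\psi_i(u)$ from the first entry. The reference relay forwards its triple. Group relay $j$ multiplies all three entries by $Z_j\mu_{\psi_i(u)}$. The results fit in the allotted space.

*Destination.* Each port of $T$ receives a triple of the form $(P,Q,Pm_1+Qm_2)$. The decoder solves for $m_1,m_2$ if the two pairs $(P,Q)$ have nonzero determinant, and declares an erasure otherwise.

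Consider a feasible pattern. By Lemma 1, the reference relay is connected and has a row $v\ne0$, and some connected group relay has a row $u^*\notin\{0,v\}$. The determinant in part $i$ is the sum (2) formed from the hashed rows, with disconnected relays counted as zero. By Lemma 5, it is nonzero unless $\psi_i$ annihilates $v$, $u^*$, or $u^*+v$. Thus fewer than $3\tau$ parts are erased, and the message is recovered.

The block length is $L(s+3)d=O(s^2n^2/\log n)$. The message has $2sd(L-3\tau)$ bits, which gives the stated rate.

For the last assertion, omit the first two entries of each triple. The relays compute their multipliers from their rows, and the decoder computes $P$ and $Q$ from the pattern. ∎

Corollary 4 and Theorem 6 together give the second row of the table, for both blind and local codes.

## VI. Extensions to Other Min-cuts

Theorem 3 holds at every block length, so it also bounds the redundancy of very long blocks. For comparison, we first record an upper bound. It follows from the random mapping argument of [2] and expurgation.

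**Theorem 7 (General Upper Bound).** *For every $\ell$, every acyclic network of min-cut at least $h$ has a blind code of redundancy at most $2\log|\mathcal F|+|\mathcal V|$.*

*Proof.* Start with the message space $\mathbb F_2^{h\ell}$. Give the source and the relays independent uniformly random linear maps. Let $M_f$ be the resulting map to the ports of $T$ under $f\in\mathcal F$.

Fix a nonzero message. Taking the nodes in topological order, we may simulate its transmission by drawing in advance an independent uniform output for each node. A node sends this output if its input is nonzero, and sends zero otherwise. If $T$ receives zero, then $S$ and the nodes with nonzero input form the source side of a cut whose matrix annihilates the drawn outputs. For any fixed cut, this has probability at most $2^{-h\ell}$.

It follows that $\mathbb E|\ker M_f|\le1+2^{|\mathcal V|-2}\le2^{|\mathcal V|}$. Fix maps with $\sum_f|\ker M_f|\le|\mathcal F|2^{|\mathcal V|}$. For each $m$, at most $|\mathcal F|^22^{|\mathcal V|}$ messages $m'$, including $m$, satisfy $M_fm=M_{f'}m'$ for some $f,f'\in\mathcal F$. Choosing messages greedily to avoid these coincidences gives the code. ∎

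**Theorem 8 (Worst-case Redundancy).** *There is an absolute constant $c>0$ with the following property. For all $2\le h\le n$, there is a two-hop network of min-cut $h$, with at most $9n$ ports, on which every local code of any block length $\ell$ has redundancy at least*

$$c\,\min\left\{h\ell,\ \frac{n^2}{\log(2+n/h^2)}\right\}.$$

*For $\sqrt n\le h\le n$, the optimal redundancy on the worst acyclic network of min-cut $h$ with at most $9n$ ports is therefore $\Theta(\min\{h\ell,n^2\})$, for both blind and local codes.*

*Proof.* Use $G(w,h,g,r,k)$ with

$$w=4n,\quad g=\lfloor h/2\rfloor,\quad r=\min\{g,\lfloor n/g\rfloor\},\quad k=\lfloor n/(gr)\rfloor.$$

There are $h+gkr\le2n$ relays, and hence at most $9n$ ports. Since $\log(8g)\le n+1$, Theorem 3 applies with $D\ge2rn/\eta_k\ge4$. As $gr(k+1)>n$, we obtain

$$gD\ge\frac{2n^2}{\log(e(k+1))}.$$

Note that $g\ge h/3$. If $r=g$, then $k\le9n/h^2$, and otherwise $k=1$. The denominator is thus $O(\log(2+n/h^2))$.

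A code with one message has redundancy $h\ell$. Any other code has $\ell\ge4$ by Lemma 1. By Theorem 3, its redundancy is at least

$$g\min\{\ell,D\}-g-1\ge\tfrac12\,g\min\{\ell,D\}.$$

This proves the lower bound. For the upper bound, a network with at most $9n$ ports has $\log|\mathcal F|=O(n^2)$, and nodes without ports can be ignored. Use Theorem 7 or a single message, whichever is better. ∎

## VII. Network with an Informed Destination

The imitation in Theorem 3 varies with the message, and a decoder that knows the pattern could exploit this. For linear relays, we can instead find one pattern that confuses two messages.

We use the following lemma of Tao [14]. A *slice* is a function of one variable times a function of the remaining variables. A field-valued function on $B^t$, $t\ge2$, that is nonzero exactly on the diagonal is not a sum of fewer than $|B|$ slices.

**Theorem 9 (Informed Linear Codes).** *An informed locally linear code on $G_n$ with rate greater than one satisfies*

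$$\ell\ge\frac{n(n-1-\log n)}{\log(en^3)}.$$

*If the code is static linear, then $\ell\ge n(n-1)$.*

*Proof.* Restrict the messages to a subspace of dimension $\ell+1$, and keep all relays connected. Let $a_j(u)$ be the $\ell\times(\ell+1)$ matrix that takes the message to the output of group relay $j$ when its row is $u$. For each reference row $v\ne0$, choose a message $\delta_v\ne0$ with $v\cdot x(\delta_v)=0$.

If all $u_j$ lie in $\{0,v\}$, then $\sum_j a_j(u_j)\delta_v=0$, since every relay hears zero. Otherwise the pattern is feasible, and this sum must be nonzero to separate $\delta_v$ from the zero message. Thus, on nonzero rows, the $\mathbb F_2$-valued function

$$\Phi(v,u_1,\dots,u_n)=\prod_{t=1}^{\ell}\Big(1+\sum_j\big(a_j(u_j)\delta_v\big)_t\Big)$$

is nonzero exactly on the diagonal.

Expand $\Phi$ as a multilinear polynomial in the entries of the matrices $a_j(u_j)$, with coefficients depending on $v$. Its degree is at most $\ell$. Each monomial therefore has degree at most $\ell/n$ in the entries of some $a_j(u_j)$. Collect the monomials according to one such $j$ and the corresponding factor. Each collection is a slice, so

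$$2^n-1\le n\sum_{i\le\ell/n}\binom{\ell(\ell+1)}i\le n\big(en(\ell+1)\big)^{\ell/n}.$$

If $\ell<n^2$, taking logarithms gives the first claim. If $\ell\ge n^2$, that claim is immediate.

For a static linear code, $a_j(u)$ is linear in $u$. Fix $v\ne0$. The linear map $(u_1,\dots,u_n)\mapsto\sum_j a_j(u_j)\delta_v$ from $\mathbb F_2^{n^2}$ to $A$ has kernel $\{0,v\}^n$. Hence $\ell\ge n^2-n$. ∎

Theorems 6 and 9 give the third row of the table. On $G_n$ we have $|\mathcal F|<2^{(n+1)^2}$, so [1] provides a static code of rate two with $\ell=(n+1)^2$. This gives the fourth row. In particular, in characteristic two, static solutions on $G_n$ need a field of size $|\mathcal F|^{1-o(1)}$.

When the min-cut is large, the linearity assumption can be dropped.

**Theorem 10 (Arbitrary Informed Codes).** *There is a network with $O(n)$ ports and min-cut $h=n+1$ on which every informed code with $|\mathcal M|\ge2q^n$ has $\ell>n^2/3$.*

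*Proof.* The source sends $y,x_1,\dots,x_n$ on its $n+1$ ports. One relay hears $y$ and has $n$ output ports, carrying $z(y)\in A^n$. For each $j$, another relay hears $x_j$ and sends $\pi_j(x_j)$. Port $j$ of $T$ hears $x_j$ and all entries of $z(y)$. A last port of $T$ hears all the $\pi_j(x_j)$.

Let only the links carrying $z(y)$ fail, and let $C\in\mathbb F_2^{n\times n}$ indicate the live ones. The relay maps do not depend on $C$, and $T$ receives

$$\Big(x+Cz(y),\ \sum_j\pi_j(x_j)\Big).$$

Every $C\ne0$ is feasible. Indeed, if $C_{ji}=1$, take $z_i=y$ and $\pi_j(x_j)=x_j$, with all other relay outputs zero. Then $T$ recovers $x_j$, then $y$, and then $x$.

Suppose that $|\mathcal M|\ge2q^n$ and $3\ell\le n^2$. Identify $\mathcal M$ with its set of source outputs $(y,x)$. On average, each $x\in A^n$ occurs with at least two values of $y$. By convexity, at least $2q^n$ triples $(y,y',x)$ have $y\ne y'$ and $(y,x),(y',x)\in\mathcal M$. Some pair $y\ne y'$ therefore shares a set $I$ of more than $q^{n-2}$ values of $x$. Put $\zeta=z(y)+z(y')$.

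If the entries of $\zeta$ are dependent, some $C\ne0$ has $C\zeta=0$. This pattern confuses $(y,x)$ with $(y',x)$ for any $x\in I$.

Otherwise, the entries span a space $U$ of size $2^n$. The map $x\mapsto(x\bmod U^n,\ \sum_j\pi_j(x_j))$ takes at most $q^{n+1}2^{-n^2}\le q^{n-2}$ values. So two distinct $x,x'\in I$ have the same image. Write $x+x'=C\zeta$, where necessarily $C\ne0$. This pattern confuses $(y,x)$ with $(y',x')$. ∎

## VIII. Conclusions

The quadratic block length implicit in the static solutions of [1] is close to unavoidable for zero-error communication over binary ADT networks. On $G_n$, arbitrary local codes at any fixed rate between one and two improve it by a factor of order $\log n$, and by no more. For min-cuts between $\sqrt n$ and $n$, the worst-case redundancy of local codes is determined up to constants at every block length.

Two questions remain open here. We do not know whether some other network of constant min-cut forces local codes to use $\Omega(n^2)$ bits. We also do not know whether nonlinear codes on $G_n$ can be much shorter when the destination is informed.
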